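# LOWER BOUNDS FOR RELAXATIONS OF THE STEINER TRAVELING SALESMAN POLYTOPE WITH FEW TERMINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Steiner traveling salesman problem with $k$ terminals in the complete graph on $n$ nodes, where $k$ exceeds an absolute constant and $n\ge k^7$. We show that every linear or semidefinite relaxation of the associated polytope, with arbitrary additional variables, either has size $n^{\Omega(k)}$ or has integrality gap $n^{\Omega(k)}$ for 0/1 weights. Thus the compact formulations known for series-parallel graphs cannot be extended to all graphs, even approximately, at the price of a factor depending only on $k$. In contrast, the problem with 0/1 weights has a randomized $2^kn^{O(1)}$ time algorithm, and its graphical version has an exact linear formulation of size $2^kn^2$.

**Key words.** Steiner traveling salesman problem, extended formulation, semidefinite programming, fixed-parameter tractability

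**AMS subject classifications.** 90C27, 90C22, 68Q17

## 1. Introduction.

Let $G=(V,E)$ be a graph on $n$ nodes and $T\subseteq V$ a set of $k$ *terminals*. A *Steiner tour* is a simple cycle through all the terminals. For edge weights $w$, the *Steiner traveling salesman problem* (StSP) asks for the least weight $\tau(w)$ of a Steiner tour. We write $\mathrm{StSP}(G,T)$ for the convex hull of the incidence vectors of these tours. In the *graphical* version of the problem [8], any closed walk through the terminals is allowed.

Baïou and Mahjoub [1] described $\mathrm{StSP}(G,T)$ completely when $G$ is series-parallel. Their cut constraints can be expressed by flows, which gives a linear program of polynomial size for every $T$; see also Borne et al. [5]. One may ask whether the hypothesis on the graph can be traded for a hypothesis on the terminals. Is there, in every graph, a formulation of size $f(k)n^{O(1)}$?

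For weights of arbitrary sign there is none, because the traveling salesman polytope of $K_n$ is a face of $\mathrm{StSP}(K_n,T)$. For nonnegative weights there are reasons to expect one. The graphical problem has a formulation of size $2^kn^2$. Moreover, Björklund, Husfeldt, and Taslaman [3] find a Steiner tour with the fewest edges in randomized time $2^kn^{O(1)}$; see also [21] and, for a recent account, [2]. Their algorithm handles 0/1 weights as well, if each edge of weight 1 is replaced by a path of $n+1$ edges.

In this paper we show that no such formulation exists. For large $k$ and $n\ge k^7$, the product of the size of a relaxation of $\mathrm{StSP}(K_n,T)$ and its integrality gap for 0/1 weights is at least $n^{ck}$, where $c>0$ is an absolute constant. This holds for semidefinite as well as linear relaxations, and it needs no complexity assumption. For the instances that we construct, the exponent is best possible up to the value of $c$.

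Lower bounds for extended formulations go back to Yannakakis [22]. Fiorini et al. [9] gave the first superpolynomial bound for unrestricted linear formulations of the traveling salesman polytope, and Rothvoß [19] gave a bound exponential in the number of nodes. Pelleriti and Pokutta [18] prove an exponential bound for semidefinite formulations, even when a small constant gap is allowed. Applied to the graph induced by $T$, these results give $2^{\Omega(k)}$ for the StSP with nonnegative weights, which is compatible with size $2^kn^{O(1)}$.

Bounds in which the exponent of $n$ grows with a parameter are known for other polytopes. Gajarský, Hliněný, and Tiwary [10] obtain one for independent sets of size at most $k$, a W[1]-hard problem. Sinha [20] obtains one for linear approximations of the matching polytope, where the parameter is the accuracy. We know of no earlier bound excluding size $f(k)n^{O(1)}$ for the StSP with nonnegative weights, even for exact linear formulations.

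Our proof follows the plan of Lee, Raghavendra, and Steurer [16]. A small hard instance is hidden at random positions, and a small relaxation is turned into a sum of squares of low degree. The hard instance is a parity system on an expander, as in Grigoriev [14] and Göös, Jain, and Watson [12]. The idea that averaging a semidefinite factor brings it close to a sum of squares is due to Kothari and Lin (see [18, section 1.5]), and it is developed in [18] for the noise operator on the cube.

These results do not apply directly here. A long tour is cheap only for weights that are strongly correlated with it, and ordinary noise destroys this correlation. We therefore use an averaging operator that leaves the weight of the tour unchanged, and we prove the approximation for that operator. We also need a hard instance in which the order of the terminals carries no information, since a formulation of size $f(k)n^{O(1)}$ can enumerate all orders.

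In section 2 we state the main theorem and recall the factorization associated with a relaxation. Section 3 contains the approximation lemma, and section 4 the proof of the theorem. In section 5 we give consequences and upper bounds. We end this section with some notation.

Graphs are finite, simple, and undirected. The nodes outside $T$ are *Steiner nodes*. For a node set $U$, $\delta(U)$ is the set of edges with exactly one end in $U$. Matrices are real, and $\mathbb S^r_+$ is the cone of symmetric positive semidefinite matrices of order $r$. The trace norm and the Frobenius norm are written $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm F}$.

## 2. Relaxations of the polytope $\mathrm{StSP}(G,T)$.

A *relaxation of size $s\ge1$* is a set
$$Q=\{\psi(u)\;:\;u\in\mathbb R^m,\ M(u)\in\mathbb S^s_+\}\subseteq\mathbb R^E$$
containing $\mathrm{StSP}(G,T)$, where $m$ is arbitrary, $\psi$ is an affine map, and $M$ is an affine map into the symmetric matrices. A linear program with $s$ inequalities and any number of variables and equations corresponds to a diagonal $M$. In that case $Q$ is called *linear*. For $\rho\ge1$, we say that $Q$ has *gap at most $\rho$* if
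$$wx\ge\tau(w)/\rho\qquad\text{for all }x\in Q,\ w\in\{0,1\}^E .$$
The set $Q$ may depend on $G$ and $T$ in any way, but not on $w$.

**THEOREM 1.** *There are absolute constants $c>0$ and $k_0$ such that the following holds. If $|T|=k\ge k_0$, $n\ge k^7$, and $\mathrm{StSP}(K_n,T)$ has a relaxation of size $s$ and gap at most $\rho$, then*
$$s\rho\ge n^{ck}.$$

The theorem is proved in section 4. The relaxation enters the proof only through the following lemma. It combines the factorization theorem [22], [13], [6] with a rescaling in the manner of Briët, Dadush, and Pokutta [7].

**LEMMA 2.** *Suppose that $\mathrm{StSP}(K_n,T)$ has a relaxation of size $s$ and gap at most $\rho$, and let $r=s+1$. Then there are matrices $A_w,B_C\in\mathbb S^r_+$, indexed by the $w\in\{0,1\}^E$ with $\tau(w)\ge1$ and by the Steiner tours $C$, such that*
$$\operatorname{tr}(A_wB_C)=w(C)-1/\rho,\qquad \operatorname{tr}A_w\le rn,\qquad \operatorname{tr}B_C\le1 .$$

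*Proof.* Restrict $u$ to the affine hull of the feasible set, and restrict $M(u)$ to the range of a feasible matrix of maximum rank. The system is then strictly feasible. The affine function $w\psi(u)-1/\rho$ is nonnegative on the feasible set. By semidefinite duality it equals $\operatorname{tr}(AM(u))+a$ for some $A\succeq0$ and $a\ge0$. Let $A_w=\operatorname{diag}(A,a)$ and $B_C=\operatorname{diag}(M(u_C),1)$, where $u_C$ is feasible and $\psi(u_C)$ is the incidence vector of $C$. This gives the equation.

Now compress all the matrices to the range of $\sum_CB_C$, of dimension $r'\le r$. Let $\bar B$ be a convex combination of the $B_C$ with maximum determinant. Replacing $B_C$ by $\bar B^{-1/2}B_C\bar B^{-1/2}$ and $A_w$ by $\bar B^{1/2}A_w\bar B^{1/2}$, we may suppose that $\bar B$ is the identity. The derivative of $\det((1-t)\bar B+tB_C)$ at $t=0$ is $\operatorname{tr}B_C-r'$, so $\operatorname{tr}B_C\le r$. Also $\operatorname{tr}A_w=\operatorname{tr}(A_w\bar B)\le n$. Divide each $B_C$ by $r$, multiply each $A_w$ by $r$, and pad with zeros to order $r$. □

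## 3. An approximation by sums of squares.

Let $\Sigma$ be a finite set, and let $\Omega$ be the disjoint union of $\Sigma$ and $\Sigma^2$. The elements of these two parts are called *singles* and *pairs*. For $0\le\theta\le1$, let $\pi_\theta$ be the distribution on $\Omega$ that gives a uniform pair with probability $\theta$ and a uniform single otherwise.

Let $I=\{1,\dots,k\}\times\{1,\dots,L\}$. A *choice from* $\omega\in\Omega^I$ is the random word $y\in\Sigma^I$ obtained by keeping the singles of $\omega$ and replacing each pair by one of its two entries, uniformly and independently.

A *transversal* is a set $X=\{(i,a_i):1\le i\le k\}\subseteq I$. A function on $\Omega^I$ has *$X$-degree at most $d$* if it is a sum of functions each of which depends on at most $d$ coordinates of $X$. No condition is placed on the coordinates outside $X$. Let $\mathcal K(X,d)$ be the cone of finite sums of squares $W^2$, where $W$ has $X$-degree at most $d$ and its values are symmetric matrices of order $r$.

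**LEMMA 3.** *Let $B:\Sigma^I\to\mathbb S^r_+$ satisfy $\operatorname{tr}B\le1$ everywhere. Let $F(\omega)=\mathbb E\,B(y)$, where $y$ is a choice from $\omega$. For all positive integers $d$ and $\ell$ there are functions $F_X\in\mathcal K(X,d)$, one for each transversal $X$, such that*
$$\mathbb E\,\|F(\omega)-F_X(\omega)\|_{\rm tr}\;\le\; re^{-\ell/2}+4\left(\frac{4\ell^2}{L}\right)^{d/2}. \tag{1}$$
*Here $X$ is a uniform transversal and $\omega$ is independent of $X$ with distribution $\pi_{1/2}^I$.*

*Proof.* We divide the passage from $B$ to $F$ into many small steps. Let
$$J=\ell^2,\qquad \gamma=\frac1{4J},\qquad \theta_j=\frac{j}{2J}\quad(0\le j\le J).$$
*Level $j$* is the probability space given by $\pi_{\theta_j}^I$. Thus level 0 is $\Sigma^I$ with the uniform distribution. For a matrix-valued function $R$ on a level, let $\|R\|_1=\mathbb E\|R\|_{\rm tr}$ and $\|R\|_2^2=\mathbb E\|R\|_{\rm F}^2$.

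For $1\le j\le J$, consider the following random map of $\Omega$ into itself. It fixes the singles. On the pairs it is the identity with probability $1-1/j$, and each of the two projections with probability $1/(2j)$. Let $g_j$ apply independent copies of this map to the coordinates of $\Omega^I$. Then $g_j$ carries the distribution of level $j$ to that of level $j-1$.

Define $P_jR(\omega)=\mathbb E\,R(g_j\omega)$. The operator $P_j$ takes functions on level $j-1$ to functions on level $j$. It preserves expectations and does not increase $\|\cdot\|_1$. For $j\ge2$ it maps $\mathcal K(X,d)$ into itself, since every outcome of $g_j$ acts on each coordinate separately. As $g_1$ leaves no pair, we have
$$F=P_J\cdots P_1B .$$

*Claim 1.* Let $U$ be a function on level $j-1$ whose values are symmetric matrices, and let $W=P_jU$. There are functions $W_X$ with symmetric values and $X$-degree at most $d$ such that
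$$\mathbb E_X\|W^2-W_X^2\|_1\le2(\gamma L)^{-d/2}\,\|U\|_2^2 .$$

*Proof of Claim 1.* First consider a real function $f$ of one coordinate, with mean zero under $\pi_{\theta_{j-1}}$. Let $\bar f$ and $v$ be the mean and the variance of $f$ on the uniform singles. Let $v'$ be the mean, on the uniform pairs, of
$$\Big(f(\sigma,\sigma')-\tfrac12\big(f(\sigma)+f(\sigma')\big)\Big)^2 .$$
(For $j=1$ take $v'=0$.) The difference $\|f\|_2^2-\|P_jf\|_2^2$ is the mean conditional variance of $f(g_j\omega)$ given $\omega$. Hence
$$\|f\|_2^2-\|P_jf\|_2^2=\theta_j\left(\frac{v}{2j}+\frac1j\Big(1-\frac1j\Big)v'\right)=\gamma\left(v+2\Big(1-\frac1j\Big)v'\right).$$
On the other hand, since $\theta_{j-1}\le1-1/j$,
$$\|f\|_2^2\le\|f-\bar f\|_2^2\le(1-\theta_{j-1})v+\theta_{j-1}(2v'+v)\le v+2\Big(1-\frac1j\Big)v' .$$
Therefore $\|P_jf\|_2^2\le(1-\gamma)\|f\|_2^2$.

Now use the orthogonal decomposition $U=\sum_{S\subseteq I}U_S$, where $U_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The operator $P_j$ is a tensor product of one-coordinate operators that preserve constants and means. So the corresponding components of $W$ are $W_S=P_jU_S$, and
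$$\|W_S\|_2^2\le e^{-\gamma|S|}\|U_S\|_2^2 .$$

Let $W_X$ be the sum of the $W_S$ with $|S\cap X|\le d$. A given set of $d$ coordinates lies in $X$ with probability at most $L^{-d}$. Using $e^{-t}t^d/d!\le1$ for $t\ge0$, we get
$$\mathbb E_X\|W-W_X\|_2^2\le\sum_S\frac{|S|^d}{d!\,L^d}\,e^{-\gamma|S|}\|U_S\|_2^2\le(\gamma L)^{-d}\|U\|_2^2 .$$
Finally, $W^2-W_X^2=W(W-W_X)+(W-W_X)W_X$ and $\|W_X\|_2\le\|W\|_2\le\|U\|_2$. The claim follows from the Cauchy–Schwarz inequality.

For a function $R$ with values in $\mathbb S^r_+$, call $\|R\|_1=\mathbb E\operatorname{tr}R$ its *mass*, and let $\mathcal H(R)=\mathbb E\operatorname{tr}(R\ln R)$, with $0\ln0=0$.

*Claim 2.* Let $R$ be a function on level $j-1$ with values in $\mathbb S^r_+$, and let $W=P_j(R^{1/2})$. Then $P_jR-W^2$ is positive semidefinite everywhere, and its mass is at most $\mathcal H(R)-\mathcal H(P_jR)$.

*Proof of Claim 2.* Let $Y=R(g_j\omega)$ and $Z=P_jR(\omega)$. Given $\omega$, the mean of $Y$ is $Z$ and the mean of $Y^{1/2}$ is $W(\omega)$. Thus $Z-W(\omega)^2$ is the conditional mean of $(Y^{1/2}-W(\omega))^2$, and so it is positive semidefinite. As the conditional mean minimizes the mean square distance, the mass in question is
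$$\mathbb E\|Y^{1/2}-W(\omega)\|_{\rm F}^2\le\mathbb E\|Y^{1/2}-Z^{1/2}\|_{\rm F}^2 .$$

Almost surely $\ker Z\subseteq\ker Y$. We may therefore use the following form of Klein's inequality:
$$\|Y^{1/2}-Z^{1/2}\|_{\rm F}^2\le\operatorname{tr}(Y\ln Y-Y\ln Z-Y+Z). \tag{2}$$
To verify it, take orthonormal eigenbases $(u_i)$ of $Y$ and $(u'_h)$ of $Z$, with eigenvalues $a_i$ and $b_h$. Then (2) is the sum, with weights $\langle u_i,u'_h\rangle^2$, of the inequalities
$$(\sqrt{a_i}-\sqrt{b_h})^2\le a_i\ln(a_i/b_h)-a_i+b_h .$$
These follow from $\ln t\ge1-1/t$ with $t=\sqrt{a_i/b_h}$. Terms with $a_i=0$ are trivial, and terms with $a_i>0=b_h$ have weight zero. Since $Z$ is the conditional mean of $Y$, the right-hand side of (2) has expectation $\mathcal H(R)-\mathcal H(P_jR)$. This proves the claim.

We now group the $J$ steps into $\ell$ phases of $\ell$ steps. We maintain a *remainder* $R$ with values in $\mathbb S^r_+$ and $\operatorname{tr}R\le1$ everywhere. Initially $R=B$. Let $\mu$ be the mass of $R$ at the start of a phase. If $\mu\le re^{-\ell/2}$, we simply apply the $\ell$ operators of the phase to $R$.

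Suppose that $\mu>re^{-\ell/2}$, and consider the successive images of $R$ under these operators. All have mass $\mu$. At the start $\mathcal H\le0$, because the eigenvalues lie in $[0,1]$. At the end, by the convexity of $t\ln t$,
$$\mathcal H\ge\mu\ln(\mu/r)\ge-\mu\ell/2 .$$
Hence some step $j$ of the phase decreases $\mathcal H$ by at most $\mu/2$. Let $R'$ be the image of $R$ just before that step, and let $W=P_j(R'^{1/2})$. We set the square $W^2$ aside and finish the phase with $P_jR'-W^2$ as the remainder. By Claim 2, the new remainder is positive semidefinite and has mass at most $\mu/2$. Its trace is still at most 1.

After the last phase the remainder has mass at most $\max\{re^{-\ell/2},2^{-\ell}\}=re^{-\ell/2}$. The function $F$ is the sum of this remainder and of the functions $P_J\cdots P_{j+1}(W^2)$, one for each square set aside.

Let $F_X$ be the sum of the corresponding functions $P_J\cdots P_{j+1}(W_X^2)$, with $W_X$ given by Claim 1. Then $F_X\in\mathcal K(X,d)$. Since $\|R'^{1/2}\|_2^2=\mu$, each replacement costs at most $2(\gamma L)^{-d/2}\mu$ in $\|\cdot\|_1$, on average over $X$. The first of these masses $\mu$ is at most 1, and each later one is at most half of the previous one. Their sum is at most 2, and (1) follows. □

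## 4. Proof of Theorem 1.

Throughout this section $k$ is sufficiently large and $n\ge k^7$. We first construct a graph with $O(k)$ nodes and no Steiner tour. We then hide it in $K_n$.

Let $\nu$ be the largest even integer with $43\nu\le k$. Bollobás [4] showed that, for all large even $\nu$, there is a cubic graph $H$ on $\nu$ nodes such that
$$|\delta(U)|\ge|U|/6\qquad\text{whenever }|U|\le\nu/2 . \tag{3}$$
Fix $b\in\{0,1\}^{V(H)}$ with odd sum, and write $b(U)=\sum_{v\in U}b_v$. For $z\in\{0,1\}^{E(H)}$, consider the equations
$$\sum_{e\in\delta(v)}z_e\equiv b_v\pmod2\qquad\text{for all }v\in V(H).$$
Adding them shows that they have no common solution.

Write each equation as four clauses, each excluding one assignment of its three variables. We obtain an unsatisfiable formula with $3\nu/2$ variables and $4\nu$ clauses, in which every variable occurs in eight clauses. Let $\operatorname{viol}(z)$ be the number of clauses violated by $z$. This is also the number of violated equations. The next lemma is due to Grigoriev [14]; we include its short proof.

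**LEMMA 4.** *There is a linear functional $\Lambda$ on the real functions of $z$ such that*

(i) $\Lambda(1)=1$ *and* $\Lambda(\operatorname{viol})=0$;

(ii) $\Lambda(f^2)\ge0$ *for every polynomial $f$ of degree less than $\nu/48$;*

(iii) $|\Lambda(f)|\le2^k\max_z|f(z)|$ *for every $f$.*

*Proof.* Every $f$ has a unique expansion $\sum_S\hat f(S)\chi_S$, where $S\subseteq E(H)$ and $\chi_S(z)=\prod_{e\in S}(-1)^{z_e}$. Set $\Lambda(\chi_S)=(-1)^{b(U)}$ if $S=\delta(U)$ for some $U$ with $|U|<\nu/2$, and $\Lambda(\chi_S)=0$ otherwise. Such a set $U$ is unique, because $H$ is connected.

Statement (i) follows from $\operatorname{viol}=\frac12\sum_v\big(1-(-1)^{b_v}\chi_{\delta(v)}\big)$. Statement (iii) follows from $|\hat f(S)|\le\max|f|$ and $|E(H)|\le k$.

For (ii), call two edge sets of size less than $\nu/48$ equivalent if their symmetric difference has the form $\delta(U)$. Fix a member $S_0$ of each class. By (3), every $S$ in that class satisfies $S\triangle S_0=\delta(U_S)$ for some $U_S$ with $|U_S|<\nu/4$. If $S$ and $S'$ are equivalent, then $S\triangle S'=\delta(U_S\triangle U_{S'})$ and $|U_S\triangle U_{S'}|<\nu/2$. Hence
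$$\Lambda(\chi_S\chi_{S'})=(-1)^{b(U_S)}(-1)^{b(U_{S'})}.$$
If they are not equivalent, then $\Lambda(\chi_S\chi_{S'})=0$. Thus $\Lambda(f^2)$ is the sum, over the classes, of $\big(\sum_S(-1)^{b(U_S)}\hat f(S)\big)^2$. □

We now build a graph $\Gamma$ from *blocks*. Each block has an *entrance* and an *exit*. Nodes are Steiner nodes unless they are declared to be terminals.

- The block of a variable is a ladder, a variant of the exclusive-or gadget of Garey, Johnson, and Tarjan [11]. For $1\le j\le25$, *rung* $j$ consists of a terminal adjacent to two *ports* $p_j^0$ and $p_j^1$. For $1\le j\le24$, *gap* $j$ consists of the two paths $p_j^{1-\beta}\,q_j^\beta\,p_{j+1}^\beta$, $\beta\in\{0,1\}$. The entrance $u$ is adjacent to a node $u'$, which is adjacent to both ports of rung 1. The exit $v$ is adjacent to a node $v'$, which is adjacent to both ports of rung 25.

- The eight occurrences of the variable are assigned to the gaps $1,4,\dots,22$, one to each. If an occurrence is assigned to gap $j$ and its literal is false when the variable has value $\beta$, then $q_j^\beta$ is its *contact*.

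- The block of a clause has three nodes. Its entrance and its exit are both adjacent to the contacts of its three literals. The third node is isolated.

- There are $k-43\nu$ further blocks. Each is a path on three nodes, whose ends are its entrance and its exit.

Arrange the blocks in a cyclic order. Between any two consecutive blocks put a new terminal, adjacent to the exit of the first and the entrance of the second. The number of terminals is
$$26\cdot\tfrac32\nu+4\nu+(k-43\nu)=k .$$
Name them $t_1,\dots,t_k$ in this cyclic order, with the rungs of each ladder in increasing order. Indices are taken modulo $k$. There are at most $4k$ Steiner nodes. Every terminal has exactly two neighbors, and both are Steiner nodes.

**LEMMA 5.** *The graph $\Gamma$ has no Steiner tour.*

*Proof.* Suppose that $C$ is a Steiner tour. It contains both edges at every terminal. Consider the ladder of a variable $e$. Each port has exactly one further edge in $C$, which goes either left (toward the entrance) or right. Let $\lambda_j$ be the number of ports of rung $j$ whose edge goes left.

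The entrance $u$ lies on $C$ and has degree two. Hence $uu'\in C$ and $\lambda_1=1$.

Suppose that gap $j$ has no contact. Then $q_j^0$ and $q_j^1$ have degree two, so $\lambda_{j+1}=2-\lambda_j$. Moreover $\lambda_j\ne0$, since otherwise $C$ would contain the cycle formed by gap $j$ and its two rungs, and that cycle misses some terminals.

For $j=2,5,\dots,23$, neither gap $j$ nor gap $j+1$ has a contact. So $\lambda_j\ne0$ and $2-\lambda_j\ne0$, which gives $\lambda_j=\lambda_{j+1}=\lambda_{j+2}=1$. Hence $\lambda_j=1$ for all $j$.

Let $p_j^{\beta_j}$ be the port of rung $j$ whose edge goes left. If $\beta_j\ne\beta_{j+1}$, then each of $q_j^0,q_j^1$ has exactly one of its two ladder edges in $C$. This is impossible, because one of these nodes is not a contact and has no other edge. Thus all the $\beta_j$ have a common value, which we call $z_e$. For each $j$, both ladder edges at $q_j^{z_e}$ belong to $C$.

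Finally, the entrance of each clause block is joined by $C$ to a contact $q_j^\beta$ in the ladder of some variable $e$. As $C$ is simple, $\beta\ne z_e$, so the corresponding literal is true. Hence $z$ satisfies every clause, a contradiction. □

For every assignment $z$ and every $i$ we define an ordered triple $\sigma_i(z)$ of Steiner nodes of $\Gamma$, to be visited between $t_i$ and $t_{i+1}$.

- In the ladder of $e$, with $\beta=z_e$, the triples are
$$(u,u',p_1^\beta),\qquad(p_j^{1-\beta},q_j^\beta,p_{j+1}^\beta)\quad(1\le j\le24),\qquad(p_{25}^{1-\beta},v',v).$$
- In the block of a satisfied clause, the triple consists of the entrance, the contact of the first true literal, and the exit. For a violated clause, the isolated node takes the place of the contact.
- In each further block, the triple is its path.

These triples have the following properties.

(a) For each $z$, the $3k$ nodes of $\sigma_1(z),\dots,\sigma_k(z)$ are distinct.

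(b) Each $\sigma_i(z)$ depends on at most three variables.

(c) The first node of $\sigma_i(z)$ is adjacent to $t_i$, and the last is adjacent to $t_{i+1}$. The triple is a path of $\Gamma$ unless it belongs to a violated clause. In that case its middle node is isolated.

For (a), note that the contact of a true literal is not used by the triples of its ladder.

We now turn to $K_n$. Identify $T$ with the terminals of $\Gamma$, and let $N=V\setminus T$. We use the notation of section 3 with
$$\Sigma=N^3,\qquad L=\lfloor\sqrt n/(9k)\rfloor .$$
A word $y\in\Sigma^I$ is *proper* if its $3kL$ nodes are distinct. A proper word defines the Steiner tour
$$C_y=(t_1,\,y_{1,1},\dots,y_{1,L},\,t_2,\,y_{2,1},\dots,y_{2,L},\,\dots,\,t_k,\,y_{k,1},\dots,y_{k,L}).$$

A *placement* is a triple $\alpha=(\varphi,X,\xi)$ drawn as follows. The map $\varphi$ sends the Steiner nodes of $\Gamma$ to independent uniform nodes of $N$. Independently of $\varphi$, we take a uniform transversal $X=\{(i,a_i)\}$ and then $\xi\in\Omega^{I\setminus X}$ with independent coordinates of distribution $\pi_{1/2}$.

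The placement is *proper* if all the nodes listed by $\varphi$ and $\xi$ are distinct. At most $4k+6k(L-1)\le6kL$ nodes are listed. Once it is known which coordinates are pairs, these nodes are independent and uniform. So the probability $p$ that $\alpha$ is proper satisfies
$$p\ge1-\frac{(6kL)^2}{2(n-k)}\ge\frac12 .$$

Let $\alpha$ be proper, and regard $\Gamma$ as a subgraph of $K_n$ by means of $\varphi$. Let $D_i$ consist of $t_i$, the nodes listed in $\xi_{i,a}$ for $a<a_i$, and the nodes listed in $\xi_{i-1,a}$ for $a>a_{i-1}$. The sets $D_i$ are disjoint. Let $G_\alpha$ be obtained from $\Gamma$ by adding, for every $i$, all edges inside $D_i$ and all edges from $D_i$ to the two neighbors of $t_i$ in $\Gamma$. Define the weight $w_\alpha$ to be 0 on the edges of $G_\alpha$ and 1 on the other edges of $K_n$.

**LEMMA 6.** *Let $\alpha$ be proper. No closed walk of $G_\alpha$ visits every terminal and visits each node of $\Gamma$ at most once. In particular, $\tau(w_\alpha)\ge1$.*

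*Proof.* Suppose that there is such a walk. The two neighbors of $t_i$ in $\Gamma$ separate $D_i$ from the other terminals. Hence the walk visits each of them exactly once, and they divide it into two parts. The interior of one part lies in $D_i$, and the other part avoids $D_i$. Replace the first part by the two edges of $\Gamma$ at $t_i$. Doing this for all $i$ gives a Steiner tour of $\Gamma$, contrary to Lemma 5. □

For any placement $\alpha$ and assignment $z$, define $\omega(\alpha,z)\in\Omega^I$ to be equal to $\xi$ outside $X$, and equal to the single $\varphi(\sigma_i(z))$ at the coordinate $(i,a_i)$.

**LEMMA 7.** *For every $z$ the following hold.*

(i) *If $\alpha$ is proper, then every choice $y$ from $\omega(\alpha,z)$ is proper, and $w_\alpha(C_y)=2\operatorname{viol}(z)$.*

(ii) *Given $X$, the distribution of $\omega(\alpha,z)$ is pointwise at most $2^k\pi_{1/2}^I$.*

*Proof.* (i) The word $y$ is proper by (a). From $t_i$, the tour $C_y$ moves inside $D_i$, follows the triple $\sigma_i(z)$, and then moves inside $D_{i+1}$ to $t_{i+1}$. By (c), its only edges of weight 1 are the two edges at the isolated node of each violated clause.

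(ii) By (a), the triples $\varphi(\sigma_i(z))$ are independent and uniform in $\Sigma$. So the distribution is $\pi_{1/2}^I$ conditioned on all the coordinates in $X$ being singles. This event has probability $2^{-k}$. □

We can now finish the proof. Consider a relaxation of size $s$ and gap at most $\rho$. We may suppose that $r=s+1\le n^k$. Take the matrices of Lemma 2. For proper $\alpha$ let $A(\alpha)=A_{w_\alpha}$, which is defined by Lemma 6. For proper $y$ let $B(y)=B_{C_y}$. In all other cases let $A(\alpha)$ and $B(y)$ be zero.

Apply Lemma 3 to $B$ with
$$d=\lceil k/7000\rceil,\qquad \ell=\lceil4k\ln n\rceil .$$
For large $k$ we have $3d<\nu/48$ and $re^{-\ell/2}\le n^{-k}$. Since $k\le n^{1/7}$, we also have
$$\frac{4\ell^2}{L}\le\frac{1000\,k^3\ln^2n}{\sqrt n}\le n^{-1/15}.$$
So the right-hand side of (1) is at most $5n^{-d/30}$. With $F$ and $F_X$ as in that lemma, define
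$$h(z)=\mathbb E_\alpha\operatorname{tr}\big(A(\alpha)F(\omega(\alpha,z))\big),\qquad h'(z)=\mathbb E_\alpha\operatorname{tr}\big(A(\alpha)F_X(\omega(\alpha,z))\big),$$
where $X$ is the transversal of $\alpha$.

By Lemmas 2 and 7(i), $h(z)=p\,(2\operatorname{viol}(z)-1/\rho)$. Hence Lemma 4(i) gives
$$\Lambda(h)=-p/\rho\le-1/(2\rho). \tag{4}$$

Next fix $\alpha$, and let $W^2$ be one of the squares whose sum is $F_X$. Its contribution to $h'$ is a nonnegative multiple of
$$\|A(\alpha)^{1/2}\,W(\omega(\alpha,z))\|_{\rm F}^2 .$$
Only the coordinates of $\omega(\alpha,z)$ in $X$ depend on $z$, and $W$ has $X$-degree at most $d$. By (b), every entry of $A(\alpha)^{1/2}W(\omega(\alpha,z))$ is therefore a polynomial in $z$ of degree at most $3d$. Lemma 4(ii) gives
$$\Lambda(h')\ge0. \tag{5}$$

Finally, the operator norm of $A(\alpha)$ is at most $rn$. By Lemma 7(ii) and (1),
$$|h(z)-h'(z)|\le rn\cdot2^k\cdot5n^{-d/30}\qquad\text{for all }z. \tag{6}$$

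Combining (4)–(6) with Lemma 4(iii), we obtain $1/(2\rho)\le5\cdot4^k\,r\,n^{1-d/30}$. As $r\le2s$,
$$s\rho\ge\frac{n^{k/210000}}{20\cdot4^k\,n}.$$
If $k_0$ is large enough, the right-hand side is at least $n^{ck}$ with $c=10^{-6}$ for all $k\ge k_0$ and $n\ge k^7$. This proves Theorem 1. □

## 5. Related polyhedra.

The *dominant* $\mathrm{StSP}(G,T)+\mathbb R^E_+$ is the polyhedron that governs the StSP with nonnegative weights. Any extended formulation of it is a relaxation with gap 1. Theorem 1 thus has the following consequence.

**COROLLARY 8.** *For $k\ge k_0$ and $n\ge k^7$, every linear or semidefinite extended formulation of the dominant of $\mathrm{StSP}(K_n,T)$ has size at least $n^{ck}$. Moreover, there are no function $f$ and constant $a$ such that every $\mathrm{StSP}(K_n,T)$ has a relaxation whose size and gap are both at most $f(k)n^a$.*

*Proof.* For the second statement, fix $k\ge k_0$ with $ck>2a$ and let $n$ tend to infinity. □

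The bound carries over to dynamic programming, by the connection with linear programs studied by Martin, Rardin, and Campbell [17]. A *$(\min,+)$ circuit* starts from the numbers $w(e)$, and each of its gates computes the minimum or the sum of two earlier values.

**COROLLARY 9.** *Let $G=K_n$, $k\ge k_0$, and $n\ge k^7$. Suppose that a $(\min,+)$ circuit with $g$ gates computes a function $\tau'$ with $\tau(w)\le\tau'(w)\le\rho\,\tau(w)$ for all $w\ge0$. Then $(2g+n^2)\rho\ge n^{ck}$.*

*Proof.* Give each gate a variable. Bound it from above by each of its two arguments at a minimum gate, and by their sum at a sum gate. Then $\tau'(w)$ is the maximum of the output variable subject to at most $2g$ inequalities, whose right-hand sides are linear in $w$. By duality, $\tau'(w)=\min\{wx:x\in P\}$, where $P$ is independent of $w$ and is a linear image of a polyhedron with at most $2g$ inequalities.

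Let $Q=\rho^{-1}P+\mathbb R^E_+$. For every $w\ge0$, the minimum of $wx$ over $Q$ lies between $\tau(w)/\rho$ and $\tau(w)$. By separation, the upper bound implies that $Q$ contains $\mathrm{StSP}(K_n,T)$. So Theorem 1 applies to $Q$. □

We next give the upper bounds mentioned in the introduction. The first is the flow form of the recursion of Held and Karp [15] and is not new. The second shows that our instances cannot yield an exponent of larger order.

**PROPOSITION 10.** *Let $k\ge2$.*

(i) *$\mathrm{StSP}(G,T)$ has a linear relaxation of size at most $2^kn^2$ over which, for every $w\ge0$, the minimum of $wx$ is the optimum of the graphical problem.*

(ii) *In the setting of section 4, $\mathrm{StSP}(K_n,T)$ has a linear relaxation of size at most $2^{5k}n^{4k+2}$ on which $w_\alpha x\ge1$ holds for every proper placement $\alpha$.*

*Proof.* For $Z\subseteq V$, form a digraph on a sink and the states $(v,S)$, where $v\in V$ and $S\subseteq T\cup Z$. The source is $(t_1,\{t_1\})$. For each edge $uv$, taken in either direction, there is an arc from $(u,S)$ to $(v,(S\cup\{v\})\cap(T\cup Z))$, unless $v\in S\cap Z$. For each edge $ut_1$ and each $S\supseteq T$, there is an arc from $(u,S)$ to the sink.

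Let $Q_Z$ be the image of the set of unit source–sink flows, where $x(e)$ is the total flow on the arcs that come from $e$. The source–sink walks correspond to the closed walks through $T$ that visit each node of $Z$ at most once. Hence $Q_Z$ is a linear relaxation of size at most $2^{|T\cup Z|}n^2$. For $w\ge0$, the minimum of $wx$ over $Q_Z$ is the least weight of such a closed walk.

For (i), take $Z=\emptyset$. For (ii), intersect the $Q_Z$ over the at most $n^{4k}$ sets $Z\supseteq T$ of size $5k$. For each proper $\alpha$, one of these sets contains all the nodes of $\Gamma$, and Lemma 6 applies. □

## 6. Concluding remarks.

We have shown that, in complete graphs, a small number of terminals does not lead to good relaxations of size $f(k)n^{O(1)}$. The proof uses only that the relaxation contains the tours $C_y$. All of these visit the terminals in the same cyclic order, so the bound persists if that order is prescribed.

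The weights $w_\alpha$ violate the triangle inequality, and this cannot be avoided. For metric weights and $k\ge3$ the StSP has the same optimum as its graphical version, and Proposition 10(i) applies.

We have not tried to optimize $c$, $k_0$, or the condition $n\ge k^7$. In particular, Theorem 1 says nothing about three or four terminals. Also, Proposition 10(ii) concerns only the weights constructed here. We do not know whether the dominant of $\mathrm{StSP}(K_n,T)$ has a formulation of polynomial size for every fixed $k$. If it does, the degree of the polynomial must grow at least linearly with $k$.

## REFERENCES

[1] M. Baïou and A. R. Mahjoub, *The Steiner traveling salesman polytope and related polyhedra*, SIAM J. Optim., 13 (2002), pp. 498–507.

[2] M. Bentert, D. Cavallaro, and S. Wiederrecht, *A dichotomy for terminal cyclability*, preprint, arXiv:2611.06234, 2026.

[3] A. Björklund, T. Husfeldt, and N. Taslaman, *Shortest cycle through specified elements*, in Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012, pp. 1747–1753.

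[4] B. Bollobás, *The isoperimetric number of random regular graphs*, European J. Combin., 9 (1988), pp. 241–244.

[5] S. Borne, P. Fouilhoux, R. Grappe, M. Lacroix, and P. Pesneau, *Circuit and bond polytopes on series-parallel graphs*, Discrete Optim., 17 (2015), pp. 55–68.

[6] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Math. Oper. Res., 40 (2015), pp. 756–772.

[7] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Program., 153 (2015), pp. 179–199.

[8] G. Cornuéjols, J. Fonlupt, and D. Naddef, *The traveling salesman problem on a graph and some related integer polyhedra*, Math. Program., 33 (1985), pp. 1–27.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015), article 17.

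[10] J. Gajarský, P. Hliněný, and H. R. Tiwary, *Parameterized extension complexity of independent set and related problems*, Discrete Appl. Math., 248 (2018), pp. 56–67.

[11] M. R. Garey, D. S. Johnson, and R. E. Tarjan, *The planar Hamiltonian circuit problem is NP-complete*, SIAM J. Comput., 5 (1976), pp. 704–714.

[12] M. Göös, R. Jain, and T. Watson, *Extension complexity of independent set polytopes*, SIAM J. Comput., 47 (2018), pp. 241–269.

[13] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[14] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci., 259 (2001), pp. 613–622.

[15] M. Held and R. M. Karp, *A dynamic programming approach to sequencing problems*, J. Soc. Indust. Appl. Math., 10 (1962), pp. 196–210.

[16] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proc. 47th ACM Symposium on Theory of Computing, 2015, pp. 567–576.

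[17] R. K. Martin, R. L. Rardin, and B. A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res., 38 (1990), pp. 127–138.

[18] N. Pelleriti and S. Pokutta, *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, preprint, arXiv:2612.35578, 2026.

[19] T. Rothvoß, *The matching polytope has exponential extension complexity*, J. ACM, 64 (2017), article 41.

[20] M. Sinha, *Lower bounds for approximating the matching polytope*, in Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018, pp. 1585–1604.

[21] M. Wahlström, *Abusing the Tutte matrix: An algebraic instance compression for the K-set-cycle problem*, in Proc. 30th Symposium on Theoretical Aspects of Computer Science, 2013, pp. 341–352.

[22] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.
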